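\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}

\title{\textbf{A Short Proof of Structured Weighting Dominance}\\
\large Why the Theorem Is Vacuous and What Can Replace It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Structured Weighting Dominance theorem of \citet{fokoue2025general} gives
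two conditions under which a weighted ensemble has strictly smaller risk than
the uniform average. The original argument is a sketch based on a
bias--variance--approximation decomposition.

We prove the theorem as stated in two sentences, without any decomposition or
variance bound. The proof also shows that the theorem is vacuous. Every weighted
span lies inside the uniform span, so the first condition can never be met.

The same paper calls a second statement its main theorem: for an ordered
dictionary and a target with polynomially decaying coefficients, some monotone
weighting beats uniform averaging. That statement is false. We give a
counterexample, an exact criterion for monotone weights to improve on uniform
ones, and a corrected statement for nested series estimators.
\end{abstract}

\section{Introduction: From a Risk Decomposition to an Inclusion of Subspaces}

An ensemble must assign a weight to each of its members. Bagging uses equal
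weights \citep{breiman1996bagging}, whereas forecast combination
\citep{bates1969}, stacking \citep{wolpert1992,breiman1996stacked} and least
squares model averaging \citep{hansen2007} choose them to reduce error.
\citet{fokoue2025general} proposes a geometric account of the benefit of unequal
weights. He attaches a subspace to each weight vector. His main result,
Theorem~4.1, says that a weight vector beats uniform averaging if its subspace
is strictly closer to the target and its Euclidean norm is no larger.

The accompanying sketch, which is the only earlier argument for the theorem that
we know, splits the risk into approximation error, estimation bias and variance.
We start instead from the hypothesis:

\begin{quote}
\emph{Can reweighting bring the span of the learners closer to the target?}
\end{quote}

It cannot, since rescaling vectors never enlarges their span. This observation
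proves the theorem and shows that there is no ensemble to which it applies. The
linear algebra is elementary, but we know of no earlier record of this
consequence.

Whether unequal weights lower the \emph{risk} is a real question, and our
treatment of it builds on earlier work. The closest is the companion paper
\citep{fokoue2025fibonacci}, which notes that uniform weights uniquely minimize
the Euclidean norm on the simplex, and whose Theorem~3.1 compares geometric and
uniform weights exactly for orthogonal learners. \citet{elliott2011} gives
conditions under which averaging is the optimal forecast combination. Improving
an average by discarding some of its members is studied by \citet{zhou2002} and
\citet{elliott2025}. The description of nested ensembles through cumulative
weights is standard; see \citet[Section~3.1]{peng2023} and the references there.

\subsection*{Contributions}

\begin{enumerate}
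  \item We prove Theorem~4.1 of \citet{fokoue2025general} using only the
        definition of its weighted span (Theorem~\ref{thm:main}).
  \item We disprove Theorem~4.3 of that paper, which is also introduced there
        as the main theorem (Proposition~\ref{prop:counter}).
  \item We give replacements whose hypotheses can be satisfied
        (Theorem~\ref{thm:criterion} and Corollary~\ref{cor:nested}).
\end{enumerate}

\subsection*{Organization of the Paper}

Section~\ref{sec:defs} fixes notation, and Section~\ref{sec:main} contains the
whole proof of the dominance theorem. Section~\ref{sec:existence}, on which that
proof does not depend, treats the second statement.
Section~\ref{sec:conclusion} concludes.

\section{Weights and Weighted Spans: Definitions and Assumptions}
\label{sec:defs}

\subsection{Weighted Ensembles}

The target $f^\star$ and the learners $h_1,\dots,h_M$ lie in a real Hilbert
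space $\sH\subseteq L^2(P_X)$ with norm $\|\cdot\|$. The learners may depend on
training data, over which $\E$ averages. For $w\in\R^M$ put
\[
\hat f_w=\sum_{m=1}^M w_mh_m,
\qquad
\cE(w)=\E\|\hat f_w-f^\star\|^2 .
\]
We write $u=(1/M,\dots,1/M)$ for the uniform weights and $\|w\|_2$ for the
Euclidean norm.

\begin{definition}[Weighted Span]
Given an orthogonalization $h_1^\perp,\dots,h_M^\perp$ of the learners, set
\[
\sH_w=\mathrm{span}\{w_mh_m^\perp:1\le m\le M\},
\]
and let $\Pi_w$ be the orthogonal projection onto this finite-dimensional space.
\end{definition}

This is the definition in Sections~3.2 and~4.1 of \citet{fokoue2025general}.

\subsection{Weighting Spaces}

That paper uses two kinds of weighting space. One is a closed, bounded, convex
set $\sW\subseteq\R^M$ containing $u$. The other is the monotone simplex
\[
\cW_M=\Big\{w\in\R^M: w_1\ge\dots\ge w_M\ge0,\ \sum_{m=1}^M w_m=1\Big\},
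\]
on which its further requirement of a bound on $\|w\|_2$, uniform in $M$, is
automatic.

\section{Main Theorem: Dominance from an Inclusion of Subspaces}
\label{sec:main}

\subsection{Setting}

The original theorem assumes that $\sW$ is a weighting space as above and that
the variances $\Var(h_m^\perp(X))$ are uniformly bounded. We need neither
assumption, so let $\sW$ be any subset of $\R^M$.

\subsection{Statement of the Main Theorem}

\begin{theorem}[Structured Weighting Dominance]
\label{thm:main}
The inequality $\cE(w)<\cE(u)$ holds for every $w\in\sW$ that satisfies both
\begin{enumerate}[label=\textnormal{(C\arabic*)},leftmargin=4em]
  \item $\|f^\star-\Pi_wf^\star\|^2<\|f^\star-\Pi_uf^\star\|^2$,
  \item $\|w\|_2^2\le\|u\|_2^2$.
\end{enumerate}
In fact, no $w\in\R^M$ satisfies \textnormal{(C1)}.
\end{theorem}

\subsection{Proof}

\begin{proof}
Each generator $w_mh_m^\perp=(Mw_m)(h_m^\perp/M)$ of $\sH_w$ lies in $\sH_u$, so
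$\Pi_wf^\star\in\sH_u$. Since $\Pi_uf^\star$ is the point of $\sH_u$ nearest to
$f^\star$,
\begin{equation}
\label{eq:nearest}
\|f^\star-\Pi_uf^\star\|\le\|f^\star-\Pi_wf^\star\|,
\end{equation}
so (C1) fails for every $w$ and the implication holds vacuously.
\end{proof}

\subsection{Interpretation}

Inequality~\eqref{eq:nearest} holds for every realization of the training data,
even if $w$ depends on those data. It therefore does not matter whether (C1) is
read pointwise, almost surely or in expectation. Orthogonality was not used, so
the proof also applies with $h_m$ in place of $h_m^\perp$.

One might try to give the theorem content by replacing (C1) with a strict
reduction in bias,
\begin{equation}
\label{eq:bias}
\|\E\hat f_w-f^\star\|^2<\|\E\hat f_u-f^\star\|^2 .
\end{equation}
The resulting statement is either vacuous again or false.

\paragraph{Normalized weights.}
If $\sum_m w_m=1$, then $\|w\|_2^2=\|u\|_2^2+\|w-u\|_2^2$. Hence (C2) forces
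$w=u$, which rules out \eqref{eq:bias} and any other strict gain.

\paragraph{Unnormalized weights.}
Let $\phi_1,\phi_2$ be orthonormal, let $Z$ be uniform on $\{-1,3\}$, and take
\[
\sW=[0,1]^2,\qquad h_1=Z\phi_1,\qquad h_2=\phi_2,\qquad
f^\star=\tfrac23\phi_1,\qquad w=(\tfrac23,0).
\]
Then (C2) reads $4/9\le1/2$ and \eqref{eq:bias} reads $0<5/18$. Yet
$\cE(w)=32/18$ exceeds $\cE(u)=23/18$.

In this example the variance rises from $1$ to $16/9$ although (C2) holds. This
shows why we avoid the route of the original sketch: (C2) orders two upper
bounds on the variances, but not the variances themselves. The sketch also
leaves the two estimation biases uncompared.

\section{The Existence Statement: When Monotone Weights Lower the Risk}
\label{sec:existence}

\subsection{Setting}

From now on $M\ge2$, the weights are nonrandom, and $\E\|h_m\|^2<\infty$. Expand
$f^\star=\sum_{k\ge1}\theta_k\phi_k$ in an orthonormal basis of $\sH$.
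Theorem~4.3 of \citet{fokoue2025general} assumes that
$|\theta_k|\le Ck^{-\alpha}$ for some $\alpha>1/2$, and that
\begin{enumerate}[label=(A\arabic*),leftmargin=4em,itemsep=2pt]
  \item approximation error falls with $m$, while complexity (for example,
        frequency) rises;
  \item the variances $\Var(h_m(X))$ are uniformly bounded;
  \item the norms $\|h_m\|_\infty$ are uniformly bounded;
  \item the weights are nonincreasing in $m$.
\end{enumerate}
It asserts that $\cE(w)<\cE(u)$ for some $w\in\cW_M$, and that $w$ can be taken
to decay geometrically.

\subsection{A Counterexample}

\begin{proposition}[Uniform Weights Can Be Uniquely Optimal]
\label{prop:counter}
Let $P_X$ be uniform on $[0,1]$, and let $\sH$ be the closed span of
$\phi_k(x)=\sqrt2\cos(\pi kx)$, $k\ge1$. Take $\theta_k=k^{-2}$ and
$h_m=\sum_{k\le m}\theta_k\phi_k$. All the assumptions above hold, but for every
$M\ge2$ the unique minimizer of $\cE$ on $\cW_M$ is $u$.
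\end{proposition}

\begin{proof}
The error $\|h_m-f^\star\|$ strictly decreases with $m$, and the highest
frequency in $h_m$ strictly increases. Also $\Var(h_m(X))\le\sum_k k^{-4}$ and
$\|h_m\|_\infty\le\sqrt2\sum_k k^{-2}$, while (A4) holds throughout $\cW_M$.

For $w\in\cW_M$ put $S_j=w_1+\dots+w_j$, with $S_0=0$. For $0\le j<M$ the
coefficient of $\phi_{j+1}$ in $\hat f_w$ is $(1-S_j)\theta_{j+1}$, so
\[
\cE(w)=\sum_{j=1}^{M-1}\theta_{j+1}^2S_j^2+\sum_{k>M}\theta_k^2 .
\]
Monotonicity gives $S_j\ge j/M$, with equality for all $j$ exactly when $w=u$.
\end{proof}

Allowing increasing weights, as the sketch of that theorem does, would not save
the claim. With the same basis, take $h_1=9\phi_1$, $h_2=6\phi_2$, $h_3=3\phi_3$
and $f^\star=3\phi_1+2\phi_2+\phi_3$. The squared errors $41,26,17$ decrease and
the frequencies increase, but $\cE(u)=0$.

\subsection{An Exact Criterion}

What the assumptions omit is the relation between the learners and the error of
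the uniform ensemble. Define
\[
D_k=\sum_{m=1}^k\E\langle h_m-\hat f_u,\ \hat f_u-f^\star\rangle,
\qquad 0\le k\le M,
\]
so that $D_0=D_M=0$. Part~(a) below is the standard first-order optimality
condition for a convex function, written out for $\cW_M$.

\begin{theorem}[Criterion for Improvement]
\label{thm:criterion}
Let $k$ range over $1,\dots,M-1$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
  \item Some $w\in\cW_M$ has $\cE(w)<\cE(u)$ if and only if some $D_k$ is
        negative. If every $D_k$ is positive, then $u$ is the unique minimizer
        of $\cE$ on $\cW_M$.
  \item If $\sum_kD_k<0$, then the normalized geometric weights
        $w_m\propto e^{-tm}$ satisfy $\cE(w)<\cE(u)$ for all sufficiently small
        $t>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $w\in\cW_M$ we have $\hat f_w-\hat f_u=\sum_mw_m(h_m-\hat f_u)$. Expanding
the square and summing by parts gives
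\begin{equation}
\label{eq:identity}
\cE(w)-\cE(u)=2\sum_{k=1}^{M-1}(w_k-w_{k+1})D_k+\E\|\hat f_w-\hat f_u\|^2 .
\end{equation}
The last term is a nonnegative quadratic form in $w-u$.

(a) The gaps $w_k-w_{k+1}$ are nonnegative, and they all vanish only at $w=u$.
So \eqref{eq:identity} is nonnegative if all $D_k\ge0$, and it is positive for
$w\ne u$ if all $D_k>0$. If $D_k<0$, let $u^{(k)}$ be uniform on
$\{1,\dots,k\}$ and take $w=(1-t)u+tu^{(k)}\in\cW_M$. Then \eqref{eq:identity}
equals $2tD_k/k+O(t^2)$, which is negative for small $t>0$.

(b) Here $w-u=O(t)$ and every gap is $t/M+O(t^2)$. So \eqref{eq:identity} equals
$(2t/M)\sum_kD_k+O(t^2)$.
\end{proof}

\subsection{Geometric Weighting of Nested Series Estimators}

For nested series estimators, the conclusion of the existence statement becomes
true once the dictionary is long enough to reach coefficients dominated by
noise.

\begin{corollary}[A Corrected Existence Statement]
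\label{cor:nested}
Let $h_m=\sum_{k\le m}\hat\theta_k\phi_k$, where $\E\hat\theta_k=\theta_k$ and
$\Var(\hat\theta_k)=v>0$ for $k\le M$. Let $1/2<\alpha\le1$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
  \item If $|\theta_k|\le Ck^{-\alpha}$ for all $k$ and $vM^{2\alpha}\ge6C^2$,
        then some geometrically decaying $w\in\cW_M$ has $\cE(w)<\cE(u)$.
  \item If $|\theta_k|=Ck^{-\alpha}$ for all $k$ and $vM^{2\alpha}\le C^2/2$,
        then $u$ is the unique minimizer of $\cE$ on $\cW_M$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $T_{jk}=\min(j,k)-jk/M$, which is symmetric and is nonnegative for
$0\le j,k\le M$. For $0\le j<M$, the coefficient of $\phi_{j+1}$ in
$\sum_{m\le k}(h_m-\hat f_u)$ is $-T_{jk}\hat\theta_{j+1}$, and all later
coefficients vanish. Its coefficient in $\hat f_u-f^\star$ is
$(1-j/M)\hat\theta_{j+1}-\theta_{j+1}$. Multiplying, taking expectations and
using $T_{0k}=0$, we obtain
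\begin{equation}
\label{eq:Dk}
MD_k=\sum_{j=1}^{M-1}T_{jk}\big[j\theta_{j+1}^2-(M-j)v\big].
\end{equation}
We also have
\begin{equation}
\label{eq:sums}
\sum_{j=1}^{M-1}T_{jk}=\frac{k(M-k)}2,
\qquad
\sum_{j=1}^{M-1}jT_{jk}=\frac{k(M-k)(M+k)}6 .
\end{equation}
Indeed, in each identity both sides vanish at $k=0$ and $k=M$ and have the same
second difference in $k$, namely $-1$ in the first and $-k$ in the second.

(a) Sum \eqref{eq:Dk} over $k$, using \eqref{eq:sums} and symmetry. Since
$j^2\theta_{j+1}^2\le C^2M^{2-2\alpha}\le vM^2/6$,
\begin{align*}
2M\sum_{k=1}^{M-1}D_k
&=\sum_{j=1}^{M-1}(M-j)\,j^2\theta_{j+1}^2-v\sum_{j=1}^{M-1}j(M-j)^2\\
&\le\frac{vM^3(M-1)}{12}-\frac{vM^2(M^2-1)}{12}<0 .
\end{align*}
Theorem~\ref{thm:criterion}(b) now applies.

(b) For $j<M$ we have $\theta_{j+1}^2\ge C^2M^{-2\alpha}\ge2v$. By \eqref{eq:Dk}
and \eqref{eq:sums},
\[
MD_k\ge v\sum_{j=1}^{M-1}T_{jk}(3j-M)=\frac{vk^2(M-k)}2>0,
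\qquad 1\le k<M .
\]
Theorem~\ref{thm:criterion}(a) now applies.
\end{proof}

\subsection{Interpretation}

For $1/2<\alpha\le1$, part~(b) shows that the threshold on $vM^{2\alpha}$ in
part~(a) is sharp up to a factor of $12$. Targets with faster decay are covered
by part~(a) with $\alpha=1$, though we claim no sharpness for them.

In this model the squared bias is given by the formula in the proof of
Proposition~\ref{prop:counter}, so $u$ minimizes it on $\cW_M$. The gain in
part~(a) is therefore due entirely to lower variance.

\section{Conclusion}
\label{sec:conclusion}

The dominance theorem follows from the inclusion $\sH_w\subseteq\sH_u$, and the
same inclusion shows that its hypothesis is never satisfied. A weighted span
depends only on which weights are nonzero, so it cannot measure the benefit of
changing their sizes. The companion existence statement is false as written.
Whether monotone weights can beat uniform averaging is decided instead by the
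signs of $D_1,\dots,D_{M-1}$. These numbers depend on the unknown target, and we
have not considered the cost of estimating them.

\end{document}
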